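# No Graph Partitioning Measure Is Optimal for Two Equal Objects at Weak Contrast in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cut measure scores a bipartition by the sizes of its parts and the total link weights inside and between them. Spectral methods are usually viewed as a cheap substitute for minimizing such a measure. We show that the substitute can be more accurate than the exact minimizer, whatever the measure. We work with complete graphs on $N\to\infty$ features, with independent light-tailed weights whose intraobject and interobject means differ by order $N^{-1/2}$. The contrast $\lambda$ is scaled so that the spectral threshold is $1$. For two equal objects and Gaussian weights, *every* measurable cut measure has, with high probability, a minimizer that is strictly less accurate than a known polynomial-time algorithm, at every $\lambda>1$. Its advantage over chance is $O((\lambda-1)^{3/4})$, whereas the spectral relaxation attains order $(\lambda-1)^{1/2}$ as $\lambda\downarrow1$. For monotone measures and two equal objects, the same bounds hold for all minimizers and for general weights, including Gamma weights. The exponent $3/4$ is sharp. For any fixed number of objects of linear size, the exact normalized cut finds structure if and only if $\lambda>1$, and it does so with this exponent. The minimum and average cuts find none at any fixed $\lambda$.

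**Index Terms**—Perceptual organization, graph partitioning, normalized cut, spectral relaxation, spin glasses.

## 1 INTRODUCTION

GROUPING by graph partitioning rests on two choices: a measure that says which cuts are good, and an algorithm that looks for them. Since the algorithm is usually a relaxation, a poor grouping can be blamed on either. Soundararajan and Sarkar [24] separated the two by studying the measures themselves, on a random graph with Gamma-distributed link weights. They compared the minimum, average, and normalized cuts one partition class at a time. They left open how to treat the dependence among cut values, how to compare minima over many partitions, and whether an optimal cut measure exists.

We study the actual minimizer, with all dependence included, and judge a measure by the accuracy of the groups it returns. When does the exact minimizer know anything about the objects? Is it better than its relaxation? Could another measure be as accurate as the best algorithm?

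We ask these questions at weak contrast, where some errors are unavoidable. Section 3 defines a contrast $\lambda$ and a quality $r\in[0,1]$. For two equal objects, a cut of quality $r$ labels a fraction $(1+r)/2$ of the features correctly. Table 1 lists the results. They assume independent weights on a complete graph and a fixed number of objects of linear size.

**TABLE 1.** Quality as $N\to\infty$ and Then $\lambda\downarrow1$

| Method | Scenes | Quality | Theorem |
|---|---|---|---|
| Exact minimum or average cut | all | $0$ | 1 |
| Exact normalized cut | all | $\asymp(\lambda-1)^{3/4}$ | 2 |
| Spectral relaxation | all | $\sim\frac2{\sqrt\pi}(\lambda-1)^{1/2}$ | 3 |
| Any monotone measure, every minimizer | two equal objects | $O((\lambda-1)^{3/4})$ | 4 |
| Any measure, at least one minimizer | two equal objects, Gaussian weights | $O((\lambda-1)^{3/4})$ | 5 |

The main contribution is in the last two rows. Near the threshold, the relaxation beats every cut measure by an unbounded factor. The same theorems give a strict gap to message passing at *every* $\lambda>1$. Thus, in the Gaussian model, no cut measure is optimal for accuracy.

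Section 2 reviews related work, Section 3 contains the analyses, and Section 4 discusses their implications.

## 2 RELEVANT PRIOR WORK

Shi and Malik [23] introduced the normalized cut and its relaxation. Later analyses often take the exact cut as the standard. Guattery and Miller [9] show that spectral separators can fall far short of optimal cuts, and Ling and Strohmer [14] give conditions under which a relaxation finds them.

For two equal objects in Gaussian noise, Deshpande, Abbe, and Montanari [8] determined the limits of inference. Montanari and Venkataramanan [17] attained them by message passing. The behavior of the leading eigenvector is classical [3], and our Theorem 3 is a routine consequence of known results.

Dembo, Montanari, and Sen [7] connected optimal bisections with the Sherrington–Kirkpatrick (SK) spin glass, and Jagannath and Sen [11] treated unbalanced cuts. Guionnet et al. [10], extending Panchenko [19], obtained a variational formula for planted models. Lopatto [15] and Chen [6] recently determined the support of the SK order parameter. We use Chen's preprint for Theorem 2 only.

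For balanced cuts of two equal objects, the threshold $\lambda=1$ corresponds to the vertical phase boundary predicted by Toulouse [25]. See also [13], and Pei [22] for recent rigorous work on this boundary. The exponent $3/4$ corresponds to the weak-field singularity predicted by Parisi and Toulouse [21]. Our lower bounds use the martingale view of the Parisi formula developed in [16], [18]. The last step of Theorem 5 is in the spirit of local energy statistics [4].

These works analyze specified objectives or parametric families of them. We bound all cut measures at once, including discontinuous ones and those designed with knowledge of the model.

## 3 THEORETICAL ANALYSES

Throughout, "whp" means with probability tending to one as $N\to\infty$. The letters $c,C$ denote positive constants, and $Z$ is a standard normal variable.

**Definition 1.** A *scene* has $N$ features, divided into objects $O_1,\dots,O_K$ of sizes $N_i=\pi_iN+O(1)$. The number $K\ge2$ and the proportions $\pi_i>0$ are fixed.

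**Assumption 1.** The link weights $w_{jl}$, $j<l$, are independent and have a uniformly bounded exponential moment. Interobject weights have mean $\omega>0$ and variance $\nu^2>0$. Intraobject weights have mean $\Omega=\omega+\theta\nu/\sqrt N$, for a fixed $\theta>0$, and variance $\nu^2+o(1)$.

This includes the weights $\mathrm{Gamma}(\omega)$ and $\mathrm{Gamma}(\Omega)$ of [24]. By *Gaussian weights* we mean normal weights with common variance $\nu^2$.

**Definition 2.** A cut $(S_1,S_2)$ is encoded by $\sigma\in\{\pm1\}^N$, with $\sigma=1$ on $S_1$. Let $n=|S_1|$, let $m$ be the mean of $\sigma$, and put $x=\sigma-m\mathbf 1$. The *partition class* of the cut is given by $f_i=|S_1\cap O_i|/N_i$. Its *quality* is
$$r(\sigma)=\Big(\sum_i\frac{N_i}N(2f_i-1-m)^2\Big)^{1/2}.$$

Always $r^2\le1-m^2$. For two equal objects, $r=|f_1-f_2|$.

**Definition 3.** A *pattern* is a vector $v\in\mathbb R^K$ with $\sum\pi_iv_i=0$ and $\sum\pi_iv_i^2=1$. We also view it as a vector on the features, and write $V$ for a variable equal to $v_i$ with probability $\pi_i$. The *contrast* is
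$$\lambda=\theta\max_v\sum_i\pi_i^2v_i^2 .$$

**Definition 4.** Let $\Sigma_1,\Sigma_2,\Sigma_c$ be the total weights inside $S_1$, inside $S_2$, and across the cut. A *cut measure* is a measurable function $\Psi_N(n,\Sigma_1,\Sigma_2,\Sigma_c)$, to be minimized. It may depend on all model parameters, and may take the value $+\infty$ to forbid some sizes. It is *monotone* if, at a fixed allowed size and fixed total weight, it strictly decreases whenever both $\Sigma_1$ and $\Sigma_2$ increase.

For positive weights, the three classical measures are monotone. They are
$$\Sigma_c,\qquad\frac{N\Sigma_c}{n(N-n)},\qquad \mathrm{Ncut}=\frac{\Sigma_c}{\Sigma_c+2\Sigma_1}+\frac{\Sigma_c}{\Sigma_c+2\Sigma_2}.$$

Put $Y_{jl}=(w_{jl}-\omega)/(\nu\sqrt N)$, with zero diagonal, and $W=Y-\mathbb EY$. Standard bounds give, whp, $\|W\|\le2+o(1)$, $\|Y\|\le C$, and all degrees $d_j=\omega N(1+o(1))$. Define
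$$z(\sigma)=(e,\ell)=\frac1N\sum_{j<l}Y_{jl}\Big(x_jx_l+\frac{1-m^2}{N-1},\;x_j+x_l\Big).\tag{1}$$
Thus $e=x^TYx/(2N)+O(1/N)$ and $\ell=x^TY\mathbf 1/N$. The small constant in (1) makes the coefficients sum to zero. Let $z^\circ=(e^\circ,\ell^\circ)$ be the same expression with $W$ in place of $Y$. Moving $\delta N$ features changes $z$ and $z^\circ$ by $O(\sqrt\delta)$.

**Lemma 1.** *Up to terms that depend only on $n$ and the total weight,*
$$\Sigma_1=\tfrac14\nu N^{3/2}\big(e+(1+m)\ell\big),\qquad\Sigma_2=\tfrac14\nu N^{3/2}\big(e-(1-m)\ell\big).$$
*Moreover, whp and uniformly over all cuts,*
$$\mathrm{Ncut}=1-\frac{2\nu}{\omega\sqrt N}\big(R(\sigma)+o(1)\big),\qquad R(\sigma)=\frac{x^TYx}{2|x|^2}.$$

**Proof.** For the first claim, expand the quadratic form of $Y$ at $\mathbf 1\pm\sigma=(1\pm m)\mathbf 1\pm x$.

For the second, let $\tilde w=w-dd^T/\sum_jd_j$, so that $\tilde w\mathbf 1=0$. The Rayleigh quotient of [23] reads
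$$1-\mathrm{Ncut}=\frac{x^T\tilde wx}{\min_t\sum_jd_j(\sigma_j-t)^2}.$$
The denominator is $\omega N|x|^2(1+o(1))$. Since $x\perp\mathbf 1$, we have $d\cdot x=O(N|x|)$. Hence the numerator is $\nu\sqrt N\,x^TYx+O(|x|^2)$. $\square$

### 3.1 Counting Dependent Cuts: The Parisi Formula

Fix a pattern $v$. Consider the cuts for which $(m(\sigma),v\cdot x/N)$ lies within $\delta$ of $(m,r)$. Taking limits in probability, first $N\to\infty$ and then $\delta\to0$, put
$$F(\beta,\alpha;m,r)=\lim\frac1N\log\sum_\sigma e^{N(\beta e^\circ+\alpha\ell^\circ)},\qquad G(m,r)=\lim\max_\sigma e^\circ .$$
Moving features shows that changing $(m,r)$ by $\delta$ changes $F$ by at most
$$C\sqrt\delta\,(1+|\beta|+|\alpha|),\tag{2}$$
and changes $G$ by at most $C\sqrt\delta$. For two objects, it also shows that the sum may be restricted to any sequence of partition classes converging to $(m,r)$.

We use four known properties. In them, $(m,r)$ is an interior point of the attainable region. Upper bounds extend to the boundary by continuity.

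1. *The Parisi formula.* For a distribution function $\mu$ on $[m^2,1]$, let $\Phi$ solve
$$\Phi_t+\tfrac{\beta^2}2(\Phi_{yy}+\mu(t)\Phi_y^2)=0,\qquad\Phi(1,y)=\log2\cosh y .$$
Then
$$F=\inf_{\mu,b,h}\Big\{\mathbb E\Phi(m^2,b+hV+\alpha Z)-bm-hr-\frac{\beta^2}2\int_{m^2}^1t\mu(t)\,dt\Big\}.\tag{3}$$
This is [10, Theorem 2.11 and Remark 2.13] for spins $\pm1-m$, with time shifted by $m^2$ and the field shifted by $\beta^2m\int_t^1\mu$. Their constraint on $|x|^2$ fixes the size when $m\ne0$, and $m=0$ follows by continuity. For the Gaussian orthogonal ensemble, $W\mathbf 1$ acts on $\mathbf 1^\perp$ as an independent standard Gaussian field. The Lindeberg argument of [5] and the Efron–Stein inequality transfer the formula to Assumption 1.

2. *Regularity* [1], [12], [20]. The function $u=\Phi_y$ is odd in $y$, with $|u|<1$, $0<u_y\le1$, and bounded higher derivatives. These functions depend continuously on $\mu$. Along
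$$dX=\beta^2\mu u\,dt+|\beta|\,dB,\qquad X_{m^2}=b+hV+\alpha Z,$$
the process $u(t,X_t)$ is a martingale. The derivative of the functional in (3) in the direction $\mu'-\mu$ is
$$\tfrac{\beta^2}2\int(\mu'-\mu)\big(\mathbb Eu(t,X_t)^2-t\big)dt .$$
The functional is coercive in $(b,h)$, so its infimum is attained. It is differentiable in $(\beta,\alpha)$. Hence so is $F$, which is convex and is touched from above by the functional at a minimizer.

3. *Zero temperature* [2]. For nondecreasing integrable $\gamma\ge0$, let $\Phi^\gamma$ solve $\Phi_t+\frac12(\Phi_{yy}+\gamma\Phi_y^2)=0$ with $\Phi^\gamma(1,y)=|y|$. Dividing (3) by $\beta\to\infty$ gives
$$G(m,r)=\inf_{\gamma,b,h}\Big\{\mathbb E\Phi^\gamma(m^2,b+hV)-bm-hr-\frac12\int_{m^2}^1t\gamma\,dt\Big\}.\tag{4}$$
For a Brownian motion $B$ and any progressively measurable $M$ with $|M_t|\le1$,
$$\Phi^\gamma(0,y)\ge\mathbb E\Big[\Big|y+\int_0^1\gamma M\,dt+B_1\Big|-\frac12\int_0^1\gamma M^2dt\Big].\tag{5}$$

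4. *Full support* [6, Theorem 1.3 and Section 3.1]. Let $\gamma_*$ attain $P_*=\min_\gamma\{\Phi^\gamma(0,0)-\frac12\int_0^1 t\gamma\}$. It is smooth on $[0,1)$, and $\gamma_*(0)=0$. Put $u=\Phi_y^{\gamma_*}$ and $dX=\gamma_*u\,dt+dB$, $X_0=0$. Then $M_t=u(t,X_t)$ satisfies $\mathbb EM_t^2=t$ for all $t<1$. Away from $t=1$, the spatial derivatives of $u$ are bounded and are limits of their rescaled positive-temperature versions.

We also need a curvature bound that holds for all parameter values.

**Lemma 2.** *In Properties 2 and 4, $u_{yy}\le-u\,u_y^2/8$ for $y\ge0$.*

**Proof.** The inequality is invariant under rescaling $y$. By approximation, it suffices to treat Property 2 with a step function $\mu$. Use the time $\tau=\beta^2(1-t)$ and the operator $L=\partial_\tau-\frac12\partial_y^2-\mu u\partial_y$. Then
$$Lu=0,\qquad Lu_y=\mu u_y^2,\qquad Lu_{yy}=3\mu u_yu_{yy}.$$
Let $\kappa(u)=(u+u^3)/8$ and $p=u_{yy}+\kappa(u)u_y^2$. The product rule gives
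$$Lp=3\mu u_yu_{yy}+2\mu\kappa u_y^3-\kappa u_{yy}^2-2\kappa'u_y^2u_{yy}-\tfrac12\kappa''u_y^4 .$$
Substituting $u_{yy}=p-\kappa u_y^2$, we get, for a bounded function $A$,
$$Lp-Ap=-\mu\kappa u_y^3+\big(2\kappa\kappa'-\kappa^3-\tfrac12\kappa''\big)u_y^4 .$$
For $y\ge0$ the right side is nonpositive, since $2\kappa\kappa'\le u/4\le\kappa''/2$. Also $p=0$ at $y=0$. Initially $u=\tanh y$, so $p=-2u(1-u^2)+\kappa(1-u^2)^2\le0$. The maximum principle for bounded functions on the half-line gives $p\le0$. $\square$

### 3.2 Minimum Cut and Average Cut

**Theorem 1.** *Under Assumption 1, whp every minimizer of the minimum cut or the average cut has quality $o(1)$.*

**Proof.** Fix $\eta>0$. If both parts have at least $\eta N$ features, then $\Sigma_c=\omega n(N-n)+O(N^{3/2})$. This exceeds every degree, so the cut is not a minimum cut.

Its average cut is at least $\omega N-C_\eta\sqrt N$. The degrees of any fixed number of features are asymptotically independent normal variables, with means $\omega N+O(\sqrt N)$ and variances $\nu^2N$. Hence, whp, cutting off some single feature gives a smaller average cut.

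Since $\eta$ is arbitrary, every minimizer has $r^2\le1-m^2=o(1)$. $\square$

### 3.3 Normalized Cut

By Lemma 1, the normalized cut maximizes $R$ up to $o(1)$. We show that a small quality $r$ costs $r^2/2+\Theta(r^{10/3})$ in the noise part of $R$, and that unbalancing the cut cannot recover this cost.

**Lemma 3.** *In Property 4, put $D_t=u_y(t,X_t)$ and $M_1=\lim_{t\uparrow1}M_t$. Then*
$$P_*=\mathbb E[M_1B_1]=1-\int_0^1(1-t)\gamma_*\,dt .$$
*For small $t$, we have $\gamma_*(t)\asymp t$, $\mathbb ED_t=1-O(t^2)$, and $\mathbb E(D_t-1)^2=O(t^2)$.*

**Proof.** Itô's formula gives $dM=D\,dB$ and $dD=u_{yy}\,dB-\gamma_*D^2dt$. Since $\mathbb EM_t^2=t$, it follows that
$$\mathbb ED_t^2=1,\qquad\mathbb ED_t=1-\int_0^t\gamma_*,\qquad2\gamma_*(t)\,\mathbb ED_t^3=\mathbb Eu_{yy}(t,X_t)^2 .$$
Smoothness gives $\gamma_*(t)\le Ct$, and with it both estimates on $D_t$. By Lemma 2,
$$\mathbb Eu_{yy}^2\ge\mathbb E[M_t^2D_t^4]/64=(t+O(t^2))/64,$$
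so $\gamma_*(t)\ge ct$.

Next, $\Phi^{\gamma_*}(0,0)=\mathbb E|X_1|-\frac12\int t\gamma_*$, and $\mathbb E|X_1|=\mathbb E[M_1X_1]=\mathbb E[M_1B_1]+\int t\gamma_*$. Thus $P_*=\mathbb E[M_1B_1]=\int_0^1\mathbb ED_t\,dt$. $\square$

**Lemma 4.** *We have $0.76<P_*<0.8$. For every pattern and all small $\tau\ge0$, there is $r_\tau=\tau^{3/2}(1+O(\tau^2))$ such that*
$$G(0,r_\tau)\ge P_*-r_\tau^2/2-C\tau^5 .$$

**Proof.** Let $B$ be independent of $V$, and let $\mathcal F_t$ be generated by $V$ and by $B$ up to time $t$. Suppose that an $\mathcal F_1$-measurable $\xi\in[-1,1]$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E[V\xi]=r,\qquad\mathbb E\big(\mathbb E[\xi|\mathcal F_t]^2\big)\ge t\quad\text{for all }t .$$
Apply (5), given $V$, to the process $\mathbb E[\xi|\mathcal F_t]$, and use $|y|\ge\xi y$. This shows that the functional in (4), at $m=0$, is always at least $\mathbb E[\xi B_1]$.

First take $\xi=\operatorname{sign}\int_0^1\sqrt{g'(t)}\,dB_t$, where $g(t)=\sin(\pi t/2)$. The arcsine formula for Gaussian signs gives $\mathbb E(\mathbb E[\xi|\mathcal F_t]^2)=\frac2\pi\arcsin g(t)=t$. Hence
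$$P_*\ge\int_0^1\sqrt{\cos(\pi t/2)}\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}>0.76 .$$
The choice $\gamma=0$ gives $P_*\le\sqrt{2/\pi}<0.8$.

Now observe $U_t=B_t+\sqrt\tau\,V\min(t,\tau)$. Let $\hat V_t$ and $Q_t$ be the posterior mean and variance of $V$. The innovation process
$$B'_t=U_t-\sqrt\tau\int_0^{t\wedge\tau}\hat V_s\,ds$$
is a Brownian motion in the filtration of $U$. We have $d\hat V=\sqrt\tau\,Q\,dB'$ up to time $\tau$, and $\hat V$ is constant afterwards.

Build $X,M,D$ from $B'$, and take $\xi=M_1$. Then $\mathbb E\xi=0$. Since $\mathcal F_t$ contains the past of $U$, Jensen's inequality gives $\mathbb E(\mathbb E[\xi|\mathcal F_t]^2)\ge\mathbb EM_t^2=t$.

Put $k(t)=\mathbb E[D_tQ_t]$. Since $B_1=B'_1-\sqrt\tau\int_0^\tau(V-\hat V_s)ds$, the Itô isometry gives
$$r_\tau:=\mathbb E[V\xi]=\sqrt\tau\int_0^\tau k(t)\,dt,\qquad\mathbb E[\xi B_1]=P_*-\tau\int_0^\tau t\,k(t)\,dt .$$
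The posterior moments of $V$ are martingales with integrands $O(\sqrt\tau)$. So, for $t\le\tau$, both $1-\mathbb EQ_t=\mathbb E\hat V_t^2$ and $\mathbb E(Q_t-1)^2$ are $O(\tau^2)$. With Lemma 3, this gives $k(t)=1+O(\tau^2)$, and the claim follows. $\square$

**Lemma 5.** *Let $a=\sqrt{1-m^2}>0$ and $p=r^2/a^2$. There is an absolute $c>0$ such that, for every pattern and every attainable $(m,r)$ with $r\ge0$,*
$$\frac{G(m,r)}{a^2}+\frac p2\le P_*-c\,(m^2+p^{5/3}).$$

**Proof.** Given $\gamma$ on $[0,1)$, use $a^{-1}\gamma((t-m^2)/a^2)$ in (4). Brownian scaling gives, for all $b,h$,
$$\frac Ga\le\mathbb E\Phi^\gamma(0,b+hV)-bm-hr-\frac12\int_0^1t\gamma-\frac{m^2}2\int_0^1(1-t)\gamma .\tag{6}$$

*Case 1: $a\le0.8$ or $p\ge1/2$.* Take $\gamma=0$. We have $\mathbb E|y+Z|=\max_{|t|\le1}\{ty+J(t)\}$, where $J(\pm1)=0$ and $JJ''=-1$. The function $f(t)=\sqrt{2/3}\,(1-t^2)^{3/4}$ satisfies
$$ff''=-\frac{1-t^2/2}{\sqrt{1-t^2}}\le-1 .$$
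At a positive maximum of $J-f$ we would have $(J-f)''\ge1/f-1/J>0$. Hence $J\le f$.

Put $q=m^2+r^2$; by continuity we may assume $q<1$. Since $f$ is concave and decreasing in $t^2$, there is $A>0$ with $f(t)\le f(\sqrt q)-A(t^2-q)$. Therefore
$$\mathbb E|y+Z|\le f(\sqrt q)+Aq+y^2/(4A).$$
Taking $(b,h)=2A(m,r)$ in (6) gives $G\le af(\sqrt q)$, that is,
$$G/a^2\le\sqrt{2a/3}\,(1-p)^{3/4}.\tag{7}$$
The function $\sqrt{2a/3}\,(1-p)^{3/4}+p/2$ increases in $a$, and decreases in $p$ when $a\ge0.8$. Its values at $(a,p)=(0.8,0)$ and $(1,1/2)$ are below $0.74$. Since $P_*>0.76$, this case is proved.

*Case 2: $a\ge0.8$ and $p\le1/2$.* Take $\gamma=\gamma_*\mathbf 1_{[\tau,1)}$ with $\tau$ small, so that $\Phi^\gamma(0,y)=\mathbb E\Phi^{\gamma_*}(\tau,y+B_\tau)$. Put
$$\chi(\tau)=\mathbb Eu_y(\tau,B_\tau),\qquad P(\tau)=\Phi^\gamma(0,0)-\tfrac12\int t\gamma .$$
By Lemma 2, $u_y$ is even and decreasing in $|y|$, and so is its Gaussian average. Hence
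$$\Phi^\gamma(0,y)\le\Phi^\gamma(0,0)+\chi(\tau)y^2/2 .$$
We have $\chi(0)=1$, and $\chi'=-\gamma_*\mathbb E(uu_y)_y=-\gamma_*(\tau)(1+o(1))$ as $\tau\to0$. So $1-\chi(\tau)\asymp\tau^2$.

Gaussian integration by parts and the Cauchy–Schwarz inequality give $\mathbb Eu(\tau,B_\tau)^2\ge\tau\chi^2$. Therefore
$$P'(\tau)=\tfrac12\gamma_*(\tau)\big(\tau-\mathbb Eu(\tau,B_\tau)^2\big)\le C\tau^4 .$$
Take $(b,h)=(m,r)$ in (6) and use Lemma 3:
$$G/a\le P_*+C\tau^5-r^2/2-c\tau^2r^2-m^2(1-P_*/2-C\tau^2).$$
Let $\tau$ be a small constant multiple of $r^{2/3}$, and put $A=0.99-P_*/2$. Then
$$G/a\le P_*-Am^2-r^2/2-cr^{10/3},$$
and so
$$\frac G{a^2}+\frac p2-P_*\le(1-a)\Big[\frac{P_*-A}a-A+\frac p2\Big]-cr^{10/3}.$$
The bracket is at most $0.21/0.8-0.59+0.25<-0.07$. Finally, $1-a\ge m^2/2$ and $r^2\ge0.64p$. $\square$

**Theorem 2.** *Under Assumption 1, the following hold whp for every minimizer of the normalized cut.*

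1. *If $\lambda\le1$, then $r=o(1)$ and $m=o(1)$, and the minimum value is $1-(2P_*+o(1))\nu/(\omega\sqrt N)$.*
2. *If $\lambda>1$, then $r$ is bounded away from zero. For $1<\lambda\le2$, with constants that depend only on the $\pi_i$,*
$$c(\lambda-1)^{3/4}\le r\le C(\lambda-1)^{3/4}.$$

**Proof.** We first exclude small parts. If $n\le\eta N$, then
$$R=\frac{\mathbf 1_{S_1}^TW\mathbf 1_{S_1}}{2n(1-n/N)}+O(\sqrt\eta).$$
By Bernstein's inequality, $\mathbf 1_{S_1}^TW\mathbf 1_{S_1}>n/4$ has probability at most $\exp(-c\min(N,n\sqrt N))$. There are at most $(eN/n)^n$ sets of size $n$. So, for small $\eta$, whp all cuts with a part of size at most $\eta N$ have $R\le1/2$.

For any other cut, the signal $\mathbb EY$ contributes at most $\lambda p/2+o(1)$ to $R$. Apply Lemma 5 with the pattern proportional to $(2f_i-1-m)_i$, on a finite net of partition classes. Uniformly over these cuts,
$$R\le P_*+(\lambda-1)p/2-c(m^2+p^{5/3})+o(1).\tag{8}$$

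Now let $v$ attain the maximum in Definition 3. It is a top eigenvector of the positive semidefinite signal form. Lemma 4 therefore gives
$$\max_\sigma R\ge P_*+(\lambda-1)r_\tau^2/2-C\tau^5-o(1).\tag{9}$$
For $\lambda\le1$, take $\tau=0$ and compare with (8).

For $\lambda>1$, a small $\tau$ makes (9) exceed $P_*$, so $p$ is bounded below. If also $\lambda\le2$, let $\tau$ be a small multiple of $\sqrt{\lambda-1}$. Then every minimizer satisfies
$$c(\lambda-1)^{5/2}+cp^{5/3}\le(\lambda-1)p/2+o(1).$$
This forces $p\asymp(\lambda-1)^{3/2}$. Both parts exceed $\eta N$, so $r^2\asymp p$. $\square$

### 3.4 The Spectral Relaxation

The *spectral cut* is given by the signs of the second eigenvector of $\operatorname{diag}(d)^{-1/2}\,w\,\operatorname{diag}(d)^{-1/2}$.

**Theorem 3.** *Under Assumption 1, as $N\to\infty$ and then $\lambda\downarrow1$, the spectral cut has quality $(2/\sqrt\pi+o(1))\sqrt{\lambda-1}$ whp. For two equal objects and any $\lambda>1$, its quality tends in probability to $\operatorname{erf}\sqrt{(\lambda^2-1)/2}$.*

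**Proof.** Let $\Pi$ be the projection onto $\mathbf 1^\perp$. By the proof of Lemma 1, the vector in question is the top eigenvector of a matrix within $o(1)$ of $\Pi Y\Pi$ in norm.

Let the pattern $v$ be an eigenvector of the signal form with eigenvalue $\lambda'>1$. Put
$$x^0=v,\qquad x^1=Wv,\qquad x^{t+1}=Wx^t-x^{t-1}.$$
By state evolution [26], the empirical law of $(x^0,\dots,x^T)$ tends to that of $(V,Z_1,\dots,Z_T)$, with independent standard normal $Z_t$. The recursion then shows that $\varphi_v=\sum_{t\le T}(\lambda')^{-t}x^t$ is an approximate eigenvector of $\Pi Y\Pi$, with eigenvalue $\lambda'+1/\lambda'$. The relative error vanishes as $N\to\infty$ and then $T\to\infty$.

By interlacing, at most $K-1$ eigenvalues exceed $2+o(1)$. If all signal eigenvalues exceed $1$, we have found all of these. Otherwise, raise the remaining signal eigenvalues to just above $1$, which can only raise the spectrum. In both cases the eigenvalues near $\lambda+1/\lambda$ are separated from the rest.

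The top eigenvector is therefore close to a multiple of $\varphi_v$ for some maximizing pattern $v$. The entries of $\varphi_v$ have limiting law $V+Z/\sqrt{\lambda^2-1}$. Hence
$$2f_i-1=\operatorname{erf}\big(v_i\sqrt{(\lambda^2-1)/2}\big)+o(1),$$
which gives both claims. $\square$

### 3.5 Monotone Cut Measures

Could a better measure close the gap between Theorems 2 and 3? From now on there are two equal objects. Thus $V=\pm1$, the attainable region is $|m|+|r|\le1$, and
$$z=z^\circ+(\lambda r^2/2,\,0)+o(1).$$

We first describe the benchmark. The posterior mean of $V$ given $\xi=\sqrt s\,V+Z$ is $T=\tanh(\sqrt s\,\xi)$. The function $\psi(s)=\mathbb ET^2=s-s^2+O(s^3)$ is strictly concave [8]. For $\lambda>1$, let $s_*$ be the positive solution of $s=\lambda^2\psi(s)$, and put
$$r_{\rm mp}(\lambda)=\operatorname{erf}\sqrt{s_*/2}.$$
For Gaussian weights, message passing attains this quality, to any desired accuracy, in polynomial time [17].

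The multiplier $h$ in (3) is the marginal cost of quality. The next lemma bounds it below, simultaneously for all $\beta$, $\alpha$, and $m$.

**Lemma 6.** *There is a nondecreasing function $\Lambda$ on $(0,1)$ such that every minimizer in (3) with $0<r<1-|m|$ satisfies*
$$h\ge r\max\{1,\ |\alpha|,\ |\beta|\Lambda(r)\}.$$
*Moreover, $\Lambda(r)\ge1+cr^{4/3}$ for an absolute $c>0$. For every $\lambda>1$, there is $r<r_{\rm mp}(\lambda)$ with $\Lambda(r)>\lambda$.*

**Proof.** Define $\Lambda(r_0)$ as the infimum of $h/(|\beta|r)$ over all such minimizers with $\beta\ne0$ and $r\ge r_0$.

*Stationarity.* Let $q$ be the smallest point in the support of $d\mu$, and write $u=u(q,\cdot)$. There is no drift before time $q$. So $X_q$ has the form $b+hV+\varsigma Z$, where $\varsigma^2=\alpha^2+\beta^2(q-m^2)$. Stationarity in $b$ and $h$ gives
$$\mathbb Eu(X_q)=m,\qquad\mathbb E[Vu(X_q)]=r .$$
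The increasing function $y\mapsto\mathbb Eu(y+\varsigma Z)$ has slope at most $\min(1,1/\varsigma)$. Hence $h\ge r\max(1,|\alpha|)$.

Now let $\beta\ne0$. By Property 2, the point $q$ minimizes
$$t\mapsto\int_t^1\big(\mathbb Eu(t',X_{t'})^2-t'\big)dt' .$$
Its right derivative gives $\mathbb Eu(X_q)^2\le q$, which is also trivially true if $q=1$. Thus the variance $D$ of $u(X_q)$ satisfies
$$0<D\le q-m^2\le\varsigma^2/\beta^2 .$$
Put $s=h^2/\varsigma^2$, so that $X_q=b+\varsigma\xi$. Let $\rho$ be the correlation of $u(X_q)$ with $T$. Since $r=\mathbb E[Tu(X_q)]$, we have $r^2=D\psi(s)\rho^2$. Therefore
$$\Big(\frac h{\beta r}\Big)^2\ge\frac{sD}{r^2}=\frac s{\psi(s)\rho^2}.\tag{10}$$

*The gap at every contrast.* Suppose that a sequence of minimizers has $\limsup h/(|\beta|r)\le\lambda$ and $\liminf r\ge r_{\rm mp}(\lambda)$. Since $s/\psi(s)$ is strictly increasing, (10) gives $\limsup s\le s_*$. But
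$$r=\mathbb E[Tu(X_q)]\le\mathbb E|T|=\operatorname{erf}\sqrt{s/2}.$$
So $s\to s_*$ and $u(X_q)-\operatorname{sign}T\to0$ in $L^2$. Then $\rho$ tends to the value of $\mathbb E|T|/\sqrt{\mathbb ET^2}$ at $s_*$, which is less than $1$. This contradicts (10).

*The exponent.* We have $s/\psi(s)\ge1+c\min(s,1)$, so we may assume $s\le1$. Put $f(\xi)=u(b+\varsigma\xi)$. By reflection, assume $b\ge0$. Let $\Delta\le1$ be the $L^2$ distance from $f$ to the affine functions of $\xi$, and let $k\ge0$ be the slope of the best fit. We claim that
$$\Delta\ge cD^{3/2}.\tag{11}$$

The density of $\xi$ is bounded below on $[0,3]$. So there is $g\in[0,1]$ for which all three values $f_j=f(g+j)\ge0$, $j=0,1,2$, are within $C\Delta$ of the fit. Let $I(y)=\int_0^ye^{t^2/16}dt$. By Lemma 2, $I\circ f$ is concave on $[0,\infty)$. Since $I''(y)\ge y/8$ and $f_1\ge f_1-f_0$, expanding $I$ at $f_1$ gives
$$\begin{aligned}0&\ge I(f_0)+I(f_2)-2I(f_1)\\&\ge I'(f_1)(f_0+f_2-2f_1)+\tfrac1{16}(f_1-f_0)(f_2-f_1)^2 .\end{aligned}$$
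Hence $(k-C\Delta)_+^3\le C\Delta$. Since $\sqrt D\le\sqrt2\,k+\Delta$, this proves (11).

On the other hand, regressing $f$ on $T$ leaves a residual of norm $\sqrt{D(1-\rho^2)}$. The regression coefficient is at most $\sqrt{D/\psi(s)}\le C\sqrt{D/s}$, and $\|T-\sqrt s\,\xi\|_2\le Cs^{3/2}$. Hence
$$\Delta\le\sqrt D\big(\sqrt{1-\rho^2}+Cs\big).$$
With (11), this gives $D^2\le C(1-\rho^2+s)$. By (10) and the inequality $r^2\le sD$,
$$\Big(\frac h{\beta r}\Big)^2-1\ge c(s+1-\rho^2)\ge c\max(s,D^2)\ge c(sD)^{2/3}\ge cr^{4/3}.\qquad\square$$

**Corollary 1.** *Let $\bar r(\lambda)=\inf\{r:\Lambda(r)>\lambda\}$. Then $\bar r(\lambda)=0$ for $\lambda\le1$. For $\lambda>1$, with an absolute constant $C$,*
$$\bar r(\lambda)<r_{\rm mp}(\lambda)\qquad\text{and}\qquad\bar r(\lambda)\le C(\lambda-1)^{3/4}.$$

Call $(m,\,v\cdot x/N,\,z)$ the *profile* of a cut. We treat profiles whose second coordinate is positive; the others follow on replacing $v$ by $-v$. We next show that cuts of quality above $\bar r$ are exponentially outnumbered by worse cuts with nearly the same size and sums.

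**Lemma 7.** *Let $\bar r(\lambda)<r\le1-|m|$ and $z\in\mathbb R^2$. Write $\zeta_r=z-(\lambda r^2/2,0)$ and*
$$H=\inf_{\beta,\alpha}\{F(\beta,\alpha;m,r)-(\beta,\alpha)\cdot\zeta_r\}.$$

1. *For each $H'>H$, some neighborhood of $(m,r,z)$ contains, whp, the profiles of at most $e^{NH'}$ cuts.*
2. *If $H\ge0$, there are $r'\in(0,r)$, $c_0>0$, and a neighborhood of $(m,r',\zeta_{r'})$ with the following property. For each point $(m_1,r_1,\zeta)$ in it, and any partition classes converging to $(m_1,r_1)$, whp at least $e^{N(H+c_0)}$ cuts in the class have $z^\circ=\zeta+o(1)$.*

**Proof.** For the first part, choose $(\beta,\alpha)$ at which the expression in braces is below $H'$. Bound the number of cuts by the sum that defines $F$.

For the second part, choose $r'<r$ so close to $r$ that $r'\Lambda(r')>\lambda r$. For any $(\beta,\alpha)$, use a minimizer of (3) at $r'$ as a trial point at $r$. This gives
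$$F(\beta,\alpha;m,r)\le F(\beta,\alpha;m,r')-h(r-r').$$
By Lemma 6, there is $c_0>0$, independent of $(\beta,\alpha)$, such that
$$\begin{aligned}F(\beta,\alpha;m,r')-(\beta,\alpha)\cdot\zeta_{r'}&\ge H+(r-r')(h-|\beta|\lambda r)\\&\ge H+3c_0(1+|\beta|+|\alpha|).\end{aligned}$$
By (2), the same bound holds with $2c_0$ for all $(m_1,r_1,\zeta)$ near $(m,r',\zeta_{r'})$.

Thus $F(\beta,\alpha;m_1,r_1)-(\beta,\alpha)\cdot\zeta$ attains its minimum, which is at least $H+2c_0$. At the minimizer, $F$ is differentiable with gradient $\zeta$. Chernoff's bound at nearby values of $(\beta,\alpha)$ shows that cuts with $z^\circ=\zeta+o(1)$ carry almost all of the sum defining $F$. Each contributes $e^{N(\beta,\alpha)\cdot\zeta+o(N)}$, which gives the count. $\square$

**Theorem 4.** *Consider two equal objects under Assumption 1, and fix $\epsilon>0$. Whp, for every cut of quality at least $\bar r(\lambda)+\epsilon$, there is a cut of the same size with strictly larger $\Sigma_1$ and strictly larger $\Sigma_2$. Hence, whp, every minimizer of every monotone measure has quality below $\bar r(\lambda)+\epsilon$.*

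**Proof.** The profiles in question lie in a compact set, whp. It therefore suffices to treat a neighborhood of each point $(m,r,z)$ of that set.

If $H<0$, a small neighborhood contains no cut. Otherwise, Lemma 7 supplies a cut whose profile tends to $(m,r',z+(\eta,0))$, for some $\eta>0$. Consider any cut whose profile is within $\delta$ of $(m,r,z)$. By moving $O(\delta N)$ features, we give the supplied cut the same size. Its $e$ is then larger by $\eta-O(\sqrt\delta)$, and its $\ell$ differs by $O(\sqrt\delta)$. For small $\delta$, Lemma 1 shows that both of its internal sums are larger. $\square$

The event in Theorem 4 does not refer to a measure. The bound therefore holds even if the monotone measure is tuned on each image, with the true objects in view.

### 3.6 Arbitrary Cut Measures

A general measure could favor an exponentially thin set of values, which Lemma 7 does not resolve. We show that if such a set is large enough to catch a good cut, it also catches a worse one.

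**Theorem 5.** *Consider two equal objects under Assumption 1, with Gaussian weights. For every sequence of cut measures $\Psi_N$ and every $\epsilon>0$, whp some minimizer has quality below $\bar r(\lambda)+\epsilon$. In particular, the bound applies to the minimizer whenever it is unique.*

Some provision for ties is needed, since every cut minimizes a constant measure.

**Proof.** The coefficients in (1) sum to zero, so the family $(z(\sigma))_\sigma$ is independent of the total weight. We condition on the total weight. By Lemma 1, the measure becomes a deterministic function $\Psi(n,z)$. A statement proved for every sequence of such functions holds uniformly over them, so the conditioning can then be removed.

As before, it suffices to treat a small neighborhood $U$ of a point $(m,r,z)$ with $r\ge\bar r+\epsilon$ and $H\ge0$. Take $r'$ and $c_0$ from Lemma 7, and require all qualities in $U$ to exceed $(r+r')/2$. We will find a level $t$ such that, whp,

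- **(A)** every cut with profile in $U$ has $\Psi\ge t$;
- **(B)** some cut of quality at most $r'+o(1)$ has $\Psi\le t$.

A minimizer of least quality then cannot have its profile in $U$. A finite cover completes the proof.

*Step 1: The level.* Give the pairs $(n,z)$ allowed by $U$ the product of counting measure and area, denoted by $|\cdot|$. Choose $t\in[-\infty,\infty]$ with
$$|\{\Psi<t\}|\le e^{-N(H+c_0/2)}\le|\{\Psi\le t\}| .$$
Write $W=W'+W''$, where the two matrices are independent and Gaussian, and the entries of $W''$ have variance $N^{-3}$. Whp, adding $W''$ changes all profiles by $o(1)$.

*Step 2: Proof of (A).* Given $W'$, whp at most $e^{N(H+c_0/4)}$ cuts have profiles near $U$, by Lemma 7. For each of them, $W''$ gives $z(\sigma)$ a density at most $CN^3$, because $|m|$ is bounded away from $1$. A union bound proves (A).

*Step 3: Approaching the target.* By pigeonhole, there are a size $n$ and a set $A$, contained in a square of side $N^{-1/2}$, such that
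$$\Psi(n,\cdot)\le t\ \text{ on }A,\qquad|A|\ge e^{-N(H+c_0/2)}/(CN^2).$$
Let $z_*$ be the center of the square. Passing to subsequences, assume that $n/N$ and $z_*$ converge.

Fix a small $\delta>0$ and put $k=\lfloor\delta N\rfloor$. Reserve $k$ disjoint pairs of features in each object, and call the remaining features the *base*. Every pair will be split, so it has two possible orientations. Fix a partition class of the base with $n-2k$ features in $S_1$ and quality tending to $r'$.

All resulting cuts lie in one partition class, of quality at most $r'+o(1)$. They therefore have the same value of $z-z^\circ$. Let $\zeta_*$ be $z_*$ minus this value. It is close to $\zeta_{r'}$ when $U$ and $\delta$ are small.

Up to $o(1)$, the contribution of base links to $z^\circ$ is a linear function of the base graph's own $z^\circ$. This function accounts for rescaling and recentering, and tends to the identity as $\delta\to0$. Apply Lemma 7 to $W'$ on the base. Whp, we obtain at least $e^{N(H+0.9c_0)}$ base cuts whose contribution to $Nz^\circ$ is $N\zeta_*+o(N)$.

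*Step 4: Steering.* Fix one of these base cuts. Add the first $k$ pairs one at a time, revealing the entries of $W'$ within each pair and between it and the earlier features. Let $E_i\in\mathbb R^2$ be the running contribution minus $N\zeta_*$.

A pair $(j,j')$ with orientation $\varepsilon_i=\pm1$ adds $A_i+\varepsilon_iA_i'$, where
$$A_i'=\sum_{l\text{ earlier}}(W'_{jl}-W'_{j'l})\,(x_l,1).$$
Given the past, $A_i$ and $A_i'$ are centered Gaussian vectors with bounded covariance. The covariance of $A_i'$ is also bounded below. Choose $\varepsilon_i$ so that $\varepsilon_iA_i'\cdot E_{i-1}\le0$. Then
$$\mathbb E\big[|E_i|^2\,\big|\,\text{past}\big]\le|E_{i-1}|^2-2c|E_{i-1}|+C .$$

Outside a fixed ball, $|E_i|$ thus has drift at most $-c/2$. Since $|E_0|=o(N)$, the process enters the ball before time $k$, whp. Afterwards, its second moment grows by at most $C$ per step. So $|E_k|\le\sqrt N\log N$ whp. By Markov's inequality, whp this succeeds for at least half of the base cuts.

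*Step 5: Randomizing.* Let $\sigma$ denote one of the steered partial cuts, and let $\varepsilon\in\{\pm1\}^k$ orient the remaining pairs. The unrevealed entries of $W'$ contribute a multilinear polynomial of degree two in $\varepsilon$, with Gaussian coefficients that depend on $\sigma$.

Exchanging the two features of a pair preserves the noise law and flips one $\varepsilon_i$. Hence coefficients of different monomials are independent, jointly over all $\sigma$. Permuting the pairs shows that, for given $\sigma$ and $\sigma'$, the covariance of corresponding coefficients depends only on the degree. It is $O(N)$, $O(1)$, and $O(1/N)$ for degrees $0$, $1$, and $2$.

Reveal the constant coefficients, and discard those $\sigma$ for which the norm exceeds $\sqrt N\log N$. Whp, at least $\frac14e^{N(H+0.9c_0)}$ partial cuts remain.

Condition on everything revealed so far. The vectors $\sqrt N\,(z(\sigma,\varepsilon)-z_*)$ are now jointly Gaussian. Their means are $O(\log N)$, and their covariances are bounded above and below. The cross-covariance for $(\sigma,\varepsilon)$ and $(\sigma',\varepsilon')$ is
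$$O\big(|\varepsilon\cdot\varepsilon'|/k+1/N\big).$$
In particular, each marginal density is at least $e^{-C\log^2N}$ on $\sqrt N(A-z_*)$.

*Step 6: Proof of (B).* Let $\mathcal Z$ be the average, over all remaining $(\sigma,\varepsilon)$, of
$$\frac{\mathbf 1\{z(\sigma,\varepsilon)\in A\}}{\mathbb P(z(\sigma,\varepsilon)\in A)}.$$
Then $\mathbb E\mathcal Z=1$. To bound $\mathbb E\mathcal Z^2$, let $x,x'$ be the centered vectors of two cuts and put $Q=x\cdot x'/N$. Fix a small $\eta>0$. There are three kinds of pairs.

1. *$|Q|>1-m^2-\eta$.* Then $x'$ is close to $x$ or to $-x$, which allows at most $e^{0.1c_0N}$ choices of $\sigma'$. Each term has expectation at most $1/\mathbb P(z(\sigma,\varepsilon)\in A)\le e^{N(H+c_0/2)+o(N)}$. The contribution is at most $e^{-0.3c_0N+o(N)}$.

2. *$|Q|\le1-m^2-\eta$ and $|\varepsilon\cdot\varepsilon'|>kN^{-1/3}$.* Consider the four coefficient arrays in (1) for the two cuts. Their Gram matrix, divided by $N^2$, is within $o(1)$ of a block diagonal matrix with blocks
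$$\frac12\begin{pmatrix}(1-m^2)^2&Q^2\\Q^2&(1-m^2)^2\end{pmatrix},\qquad\begin{pmatrix}1-m^2&Q\\Q&1-m^2\end{pmatrix}.$$
It is uniformly positive definite, so $W''$ bounds the joint density by a power of $N$. Each term therefore has expectation at most $e^{C\log^2N}$. By Hoeffding's inequality, such pairs form a fraction at most $e^{-cN^{1/3}}$. The contribution is $o(1)$.

3. *All other pairs.* The cross-covariance is $O(N^{-1/3})$, and the target is within $O(\log N)$ of the means. On the target, the joint density is thus $1+o(1)$ times the product of the marginals.

Hence $\mathbb E\mathcal Z^2\le1+o(1)$, and $\mathcal Z>0$ whp. This proves (B). $\square$

## 4 CONCLUSIONS, IMPLICATIONS, AND REMARKS

For two equal objects at weak contrast in Gaussian noise, no cut measure is optimal. At every $\lambda>1$, each measure has a minimizer that is less accurate than message passing, by a margin that does not depend on the measure. Near the threshold the best possible exponent is $3/4$, and the normalized cut already attains it. Its spectral relaxation attains $1/2$.

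There are three implications for this model. First, the choice among the classical measures matters: only the normalized cut finds structure at a fixed contrast. Second, a lower cut value need not mean better groups. Near the threshold, replacing the spectral cut by the exact minimizer loses all but a vanishing fraction of its quality. Third, for two equal objects, learning a monotone measure cannot remove this loss. Better accuracy requires more than comparing sizes and weight totals.

The restriction to two objects in Theorems 4 and 5 cannot simply be dropped. Take $K$ equal objects and minimize the normalized cut over parts of size $N/K$. An object has $R=\lambda/2+o(1)$, while (7) bounds the noise part of $R$ by $O(K^{-1/4})$. For any $\lambda>0$ and large enough $K$, this measure therefore has positive quality, even below the spectral threshold.

Several questions remain. We proved Theorem 5 only for Gaussian weights, and we have not determined the best quality of a cut measure at a given $\lambda$. All results concern one bipartition of a complete graph with independent links, and we have not tested them on images. It would be interesting to know whether the relaxation keeps its advantage on the spatially local graphs used in practice.
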